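# How Far Can the Error of a Sketched SVD Be Extrapolated?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user of a sketched singular value decomposition (SVD) would like to compute a small pilot sketch and forecast from it how large a sketch is needed for a given accuracy. In high dimensions, the answer depends on singular values that the pilot has not resolved. This paper determines how well such a forecast can be made for the mean Frobenius error. For a pilot with $t$ rows, the best possible approximation factor is $\coth\big((\tfrac12+o(1))\,\omega\log t\big)$, where $\omega$ is a harmonic measure in an explicit planar domain determined by the spectrum. A single method, which makes no passes over the matrix, attains this factor at every nondegenerate spectral profile. It also returns a confidence band that is valid for every matrix. Conversely, at each such profile, no method that sees $t$ linear combinations of the rows does better, even if they are chosen adaptively. The worst-case exponent is $\frac4\pi\arcsin\rho^{-1/2}$, where $\rho$ is the growth in sketch size times the reduction in error. The lower bound rests on showing that the law of a general Wishart matrix is, up to negligible error, a bounded analytic function of an added eigenvalue across the complex subcritical region.

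## 1 Introduction

Randomized sketching computes an approximate SVD at a cost governed by one parameter, the sketch size. This parameter often has to be fixed before the data are read, since enlarging a sketch requires another pass. A priori bounds give limited guidance, because they involve the unknown spectrum. A posteriori estimates (Halko et al., 2011; Epperly and Tropp, 2024) describe a sketch that has already been computed.

Lopes, Erichson and Mahoney (2020) proposed a third option, *extrapolation*. They bootstrap the error of a pilot with $t$ rows and multiply by $\sqrt{t/T}$ to predict the error with $T$ rows. The rule is motivated by the central limit theorem, and their theory holds the number of columns $d$ fixed. Their experiments, however, have $d\gg t$ and $T$ about ten times $t$. In this regime the larger sketch involves many more singular directions than the pilot has rows. It is then unclear what the pilot can say about it by any method. We answer this question for the standard aggregate measure of error.

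### 1.1 Preliminaries on SVD and Sketching

**Sketched SVD.** Let $A\in\mathbb R^{n\times d}$ be deterministic and nonzero, with singular values $\sigma_j$ and right singular vectors $v_j$. A Gaussian sketch of size $T$ is $SA$, where $S\in\mathbb R^{T\times n}$ has independent $N(0,1/T)$ entries. Let the columns of $\tilde V$ be the right singular vectors of $SA$ with nonzero singular value. The *error curve* of $A$ is
$$
e_A(T)=\mathbb E\|A-A\tilde V\tilde V^\top\|_F^2=\mathbb E\sum_j\sigma_j^2\sin^2\angle(v_j,\operatorname{span}\tilde V).
$$

**Statistical dimension.** For $\kappa>0$, define
$$
T_A(\kappa)=\min\{T\ge1: e_A(T)\le\kappa T\},\qquad D_A(\kappa)=\sum_j\frac{\sigma_j^2}{\sigma_j^2+\kappa}.
$$
Since $e_A$ is nonincreasing, a sketch of size $T$ meets a tolerance $\varepsilon$ exactly when $T\ge T_A(\varepsilon/T)$. The function $D_A$ is known as the statistical, or effective, dimension. The two functions agree to within a bounded number of rows.

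**Proposition 1.** *For every $A$ and every $\kappa>0$, we have $-5\le T_A(\kappa)-D_A(\kappa)\le67$.*

### 1.2 The Extrapolation Problem

**Problem formulation.** Given a pilot $\tilde A$ with $t$ rows, we seek a forecast $\hat T(\kappa)$ whose *approximation factor*
$$
\max\{\hat T(\kappa)/T_A(\kappa),\ T_A(\kappa)/\hat T(\kappa)\}
$$
is as close to 1 as possible. This amounts to locating the point where the error curve crosses the ray of slope $\kappa$. Indexing by $\kappa$ treats size and error symmetrically. That matters because the size at a fixed error is ill-conditioned on flat parts of the curve, and the error at a fixed size is ill-conditioned on steep parts.

We use an aggregate error because errors of individual singular vectors cannot be forecast without assumptions. A singular value may be undetectable from the pilot (Onatski et al., 2013) even though a larger sketch recovers its vector.

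### 1.3 Main Contributions and Related Work

The main result, Theorem 2, gives the optimal approximation factor at each spectral profile, including the constant in the exponent. Theorem 1 shows that the method attaining it is valid for all matrices, and Theorem 3 identifies the worst case. The same proofs give the exact local minimax exponent for estimating the effective dimension of a Gaussian covariance matrix from fewer samples than that dimension. To our knowledge, neither exponent was known.

**Other related work.** Inference for spectral errors at the observed sample size was developed further by Yao and Lopes (2021), Jirak and Wahl (2022), and Wang et al. (2024). Dereziński et al. (2020) established the link between $e_A$ and $D_A$ when the stable rank exceeds $T$ by a constant factor. Proposition 1 removes that condition for Gaussian sketches. Epperly and Webber (2026) give sharp a priori bounds on the error.

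Our constraints follow El Karoui (2008), who estimated spectra by fitting the Marchenko–Pastur equation. Kong and Valiant (2017) estimate bounded spectra from $o(d)$ samples, and Ameli et al. (2025) extrapolate spectra by analytic continuation. Neither identifies an optimal rate of extrapolation. Li et al. (2014) and Yang (2026) study worst-case sketching of Schatten norms, and our reduction to Gaussian sketches is of the type used in the former.

The scalar analogue of our question is the unseen species problem (Good and Toulmin, 1956; Orlitsky et al., 2016). From that literature we borrow optimization over all spectra consistent with the data (Efron and Thisted, 1976), Chebyshev priors (Wu and Yang, 2019), and the use of complex analysis to find exponents (Polyanskiy and Wu, 2019). The role of harmonic measure in analytic continuation is classical (Trefethen, 2020). The domain that appears below is familiar from free probability and spiked models (Biane, 1997; Bai and Yao, 2012). What is new is that it describes the information in the pilot *exactly*, at the level of exponents.

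## 2 Method for Error Extrapolation

**Intuition.** Let $\tilde A$ be a Gaussian pilot, and put $K=t\tilde A\tilde A^\top$ and $m(\eta)=\operatorname{tr}(K+\eta I)^{-1}$. The Marchenko–Pastur equation reads
$$
D_A\big(1/m(\eta)\big)\approx t-\eta\, m(\eta).
$$
Hence the pilot reveals $D_A$ on a region of the complex plane, although that region excludes the small values of $\kappa$ that we care about. To reach them, we use the fact that $D_A$ is a *Stieltjes function*, meaning a function of the form
$$
D(\kappa)=\int_{[0,\infty]}\frac{1+x}{x+\kappa}\,\nu(dx),\qquad\kappa\in\mathbb C\setminus(-\infty,0],\tag{2.1}
$$
with $\nu$ a finite positive measure. For a matrix, the measure is $\nu_A=\sum_j\frac{\sigma_j^2}{1+\sigma_j^2}\delta_{\sigma_j^2}$.

> **Algorithm 1 (Extrapolation of the error curve).**
>
> **Input:** The singular values of a Gaussian pilot $\tilde A\in\mathbb R^{t\times d}$, and a slope $\kappa>0$.
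>
> 1. Call $\eta\ne0$ *admissible* if $|\arg\eta|\le\pi-1/\log t$ and $|\eta|\,m(|\eta|)\ge t/\log t$.
> 2. Call a Stieltjes function $D$ *feasible* if $|D(1/m(\eta))-t+\eta m(\eta)|\le(\log t)^{c_0}$ for all admissible $\eta$.
> 3. Find the infimum $\underline D(\kappa)$ and the supremum $\overline D(\kappa)$ of $D(\kappa)$ over feasible $D$.
>
> **Return:** The bounds $\underline T=\max(\underline D-5,1)$ and $\overline T=\overline D+67$, the forecast $\hat T=(\underline T\,\overline T)^{1/2}$, and the certified factor $\hat F=(\overline T/\underline T)^{1/2}$.

**Remarks.** Here $c_0$ is a sufficiently large absolute constant. If no function is feasible, the algorithm reports failure. To meet a tolerance $\varepsilon$, the user takes any $T$ with $T\ge\overline T(\varepsilon/T)$.

## 3 Computational Considerations

**Pass efficiency.** The input consists of $t$ numbers. The matrix $A$ is never accessed, and the cost does not depend on $n$ or $d$.

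**Convexity.** Step 3 optimizes a linear functional of a measure on one interval, subject to convex constraints. Keeping only finitely many constraints can only widen the band, so it preserves validity. The tuning parameters were chosen for the asymptotic theory and have not been calibrated for practice.

## 4 Theory

Our first result requires no assumptions on the matrix.

**Theorem 1.** *There is an absolute constant $t_0$ such that for every $t\ge t_0$ and every $A$, there is an event $\mathcal G$ of probability at least $1-1/t$ on which*
$$
\underline T(\kappa)\le T_A(\kappa)\le\overline T(\kappa)\quad\text{for all }\kappa>0 .
$$
*In particular, on $\mathcal G$ the approximation factor of $\hat T(\kappa)$ is at most $\hat F(\kappa)$.*

**Theoretical setup.** A sequence of matrices $A_t$, of arbitrary sizes, has *profile* $\nu$ if $\nu_{A_t}/t\to\nu$ weakly on $[0,\infty]$. Equivalently, $D_{A_t}/t$ converges uniformly on $[1,2]$ to the function $\mathsf D$ given by (2.1). The convergence is then locally uniform on $\mathbb C\setminus(-\infty,0]$. Define
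$$
\Psi(\kappa)=\int_{(0,\infty]}\frac{x(1+x)}{|x+\kappa|^2}\,\nu(dx)\in[0,\infty],\qquad\kappa\in\mathbb C .
$$
For nonreal $\kappa$, this equals $\operatorname{Im}(\kappa\mathsf D(\kappa))/\operatorname{Im}\kappa$.

**Assumption P.** *The profile satisfies $\nu(\{\infty\})<1<\Psi(0)$.*

**Remarks.** The assumption says that for some $c>0$, the singular values with indices between $(1-c)t$ and $(1+c)t$ are of order one. Since the problem is invariant under rescaling, it only asks that they be of the same order.

Let $\mathcal B$ be the connected component of the open set $\{\Psi>1\}$ that contains 0. We call it the *blind region*. It meets the positive axis in an interval $(0,\kappa_c)$, where $\Psi(\kappa_c)=1$. Set
$$
\omega(\kappa)=\mathbb P\big(\text{planar Brownian motion from }\kappa\text{ leaves }\mathcal B\text{ before hitting }(-\infty,0]\big).
$$
Thus $\omega=1$ on $[\kappa_c,\infty)$ and $0<\omega<1$ on $(0,\kappa_c)$.

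A *$t$-row method* is any randomized procedure that chooses $s_1,\dots,s_t\in\mathbb R^n$, possibly adaptively, observes the vectors $s_i^\top A$, and returns a forecast. This class includes every data-oblivious sketch with $t$ rows.

**Theorem 2.** *Let $\nu$ satisfy Assumption P.*

*(a) Fix $\bar\kappa>0$, and let $A_t$ have profile $\nu$. On the event $\mathcal G$, for all $\kappa\in(0,\bar\kappa]$,*
$$
\hat F(\kappa)\le\coth\Big(\big(\tfrac12-o(1)\big)\,\omega(\kappa)\log t\Big).
$$

*(b) Fix $\bar\kappa<\kappa_c$. There are sets of matrices $\mathcal A_t$, with every sequence $A_t\in\mathcal A_t$ having profile $\nu$, such that the following holds. For every $t$-row method and every $\kappa\in[1/t,\bar\kappa]$, there is an $A\in\mathcal A_t$ on which, with probability at least $\frac12-o(1)$, the approximation factor is at least*
$$
\coth\Big(\big(\tfrac12+o(1)\big)\,\omega(\kappa)\log t\Big).
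$$

*All $o(1)$ terms are deterministic, and do not depend on $\kappa$ or on the method.*

**Theorem 3.** *Fix $\delta\in(0,1)$. Let $A$ be any matrix of rank greater than $(1-\delta)t$, and let $\kappa_0$ solve $D_A(\kappa_0)=(1-\delta)t$. On the event $\mathcal G$, for all $\rho\ge2$,*
$$
\hat F(\kappa_0/\rho)\le\coth\Big(\big(\tfrac2\pi-o(1)\big)\arcsin(\rho^{-1/2})\log t\Big),
$$
*where the $o(1)$ term depends only on $t$ and $\delta$.*

**Remarks.** Theorem 2 describes three regimes.

- For fixed $\kappa\ge\kappa_c$, the forecast is correct to within $t^{o(1)}$ rows.
- For fixed $\kappa<\kappa_c$, the optimal relative error is $t^{-\omega(\kappa)+o(1)}$.
- As $\kappa\to0$, we have $\omega(\kappa)\sim c_\nu\sqrt\kappa$ with $c_\nu>0$. Consistent forecasting is therefore possible exactly when $\kappa\log^2t\to\infty$. At $\kappa=u/\log^2t$, the optimal factor tends to $\coth(c_\nu\sqrt u/2)$.

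In Theorem 3, the ratio $\rho$ is essentially $(T/t')\cdot e_A(t')/e_A(T)$ with $t'=(1-\delta)t$. Hence every matrix can be extrapolated while $\rho=o(\log^2t)$. Section 5 shows that no constant larger than $2/\pi$ is valid for all $\delta$.

The proofs are in the appendix. The main difficulty is part (b), because the density of a general Wishart matrix is intractable. Hiding the alternatives inside a block of equal singular values reaches only a disc, which is usually smaller than $\mathcal B$. We instead write the set $\{\Psi>1\}$ as a union of discs indexed by probability vectors. For each disc we find a complex perturbation, spread over the whole spectrum, that moves one eigenvalue and keeps all the others fixed (Lemmas 3 and 4).

## 5 Examples

The following examples are computed analytically.

**Polynomial decay.** Let $\sigma_j\propto1/j$ with $d/t\to\infty$. This decay is one of those tested by Lopes et al. (2020). After rescaling, $\mathsf D(\kappa)=\kappa^{-1/2}$ and $\Psi(\kappa)=1/(2\operatorname{Re}\sqrt\kappa)$. The blind region is the inside of a parabola, and $\omega(\kappa)=2\sqrt\kappa$ for $\kappa\le1/4$. For a fixed ratio $T/t>2$, the optimal relative error is therefore
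$$
t^{-2t/T+o(1)}.
$$
A tenfold extrapolation has accuracy $t^{-1/5+o(1)}$.

**Flat spectrum.** Let $A$ have $\gamma t$ unit singular values, where $\gamma>1$. Then $\mathcal B=\{|1+\kappa|<\sqrt\gamma\}$, so forecasts are accurate to $t^{o(1)}$ rows up to $T=\sqrt\gamma\,t$. A Möbius map followed by a square root gives
$$
\omega(\kappa)=\frac4\pi\arctan\sqrt{\frac{\sqrt\gamma\,\kappa}{\gamma-1-\kappa}},\qquad0<\kappa<\sqrt\gamma-1 .
$$
Here $\kappa_0=\gamma/(1-\delta)-1$. Letting $\delta\downarrow0$ and then $\gamma\downarrow1$, we get $\omega(\kappa_0/\rho)\to\frac4\pi\arcsin\rho^{-1/2}$ for each $\rho>2$. By Theorem 2(b), Theorem 3 is sharp among all $t$-row methods.

## 6 Conclusion

A pilot sketch determines the statistical dimension outside an explicit blind region. Inside that region, the best achievable accuracy is that of analytic continuation, and one method attains it without knowing the spectrum.

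The results are asymptotic, and they concern the mean Frobenius error of the untruncated sketch. The upper bounds use a Gaussian pilot. The lower bound does not cover sampling schemes that use side information such as row norms.

## A Proofs

Section A.1 proves the theorems from four lemmas, which are stated and proved in Sections A.2–A.4. Section A.5 proves Proposition 1.

### A.1 Proofs of the theorems

#### A.1.1 Notation

**Items related to resolvents.** Write $\lambda_a$ for the nonzero $\sigma_a^2$. Then $K=\sum_a\lambda_ag_ag_a^\top$ with independent $g_a\sim N(0,I_t)$. Put $f(\eta)=\eta m(\eta)$, $\bar m=\mathbb Em$ and $\bar f=\mathbb Ef$. We write $x\lesssim y$ if $x\le(\log t)^Cy$ for all large $t$. In Lemma 1 and Theorem 1, both $C$ and the threshold on $t$ are absolute.

Let $\mathcal S=\{\eta\neq0:|\arg\eta|\le\pi-1/\log t\}$. Complex numbers $z_i$ lying in a cone of aperture $\pi-1/\log t$ satisfy $\sum|z_i|\lesssim|\sum z_i|$, and the same holds for integrals. We call this the *cone inequality*. It gives $x+|\eta|\lesssim|x+\eta|$ for $x\ge0$ and $\eta\in\mathcal S$. For every Stieltjes function $D$ and all $\kappa,\kappa'\in\mathcal S$, it also gives
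$$
|D(\kappa')-D(\kappa)|\le|\kappa-\kappa'|\int\frac{(1+x)\,\nu(dx)}{|x+\kappa||x+\kappa'|}\lesssim|\kappa/\kappa'-1|\,|D(\kappa)|.\tag{A.1}
$$

**Items related to probability.** For a list $\Lambda$ of nonnegative numbers, let $D_\Lambda(\kappa)=\sum_{\lambda\in\Lambda}\lambda/(\lambda+\kappa)$. Let $\mathsf P[\Lambda]$ be the law of $K$ when the $\lambda_a$ are the entries of $\Lambda$. We write $\cup$ for concatenation and $\lambda^{(k)}$ for $k$ copies of $\lambda$. Note that $\mathsf P[\Lambda\cup\Lambda']=\mathsf P[\Lambda]*\mathsf P[\Lambda']$.

Complex measures carry the total variation norm, which satisfies $\|\mu*\mu'\|\le\|\mu\|\|\mu'\|$. A quantity is *negligible* if it is $O(t^{-p})$ for every $p$, and $\equiv$ denotes equality up to a negligible term. Finally, $\omega_E(\kappa)$ is the probability that Brownian motion from $\kappa$ hits a compact set $E$ before $(-\infty,0]$.

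#### A.1.2 Proof of Theorem 1

Let $\mathcal G$ be the event in Lemma 1. On it, every admissible $\eta$ satisfies $|f-\bar f|\lesssim1$ and $t\lesssim|\bar f|$, so $|m/\bar m-1|\lesssim1/t$. Lemma 1(i) and (A.1) then give $|D_A(1/m)-t+f|\lesssim1$. Hence $D_A$ is feasible if $c_0$ is large enough, and Proposition 1 completes the proof. ∎

#### A.1.3 Proofs of Theorem 2(a) and Theorem 3

Let $A=A_t$ have any profile $\nu\ne0$, and let $E$ be a nonempty compact subset of $\mathcal V=\{\Psi<1\}\setminus\mathbb R$. We claim that on $\mathcal G$, every feasible $D$ satisfies
$$
\max_E|D-D_A|\lesssim1.\tag{A.2}
$$

By symmetry, consider $\kappa\in E$ with $\operatorname{Im}\kappa>0$. Put $\eta=\eta(\kappa):=\kappa(t-D_A(\kappa))$. Direct calculation gives
$$
\eta(\kappa)-\eta(\kappa')=(\kappa-\kappa')\Big(t-\sum_a\frac{\lambda_a^2}{(\lambda_a+\kappa)(\lambda_a+\kappa')}\Big).\tag{A.3}
$$
Uniformly on $E$, we have $\sum_a\lambda_a^2/|\lambda_a+\kappa|^2\le(1-c)t$ for some $c>0$. Applying (A.3) to $\kappa$ and its conjugate shows that $\eta/t$ stays in a compact subset of the upper half-plane.

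Moreover, $\bar f(|\eta|)/t$ is bounded away from zero. Otherwise Lemma 1(iii) would give $1\le\mathsf D(\infty)$, whereas $\mathsf D(\infty)=\nu(\{\infty\})\le\Psi(\kappa)<1$. Hence $\eta$ is admissible on $\mathcal G$.

Let $\kappa'=1/\bar m(\eta)$, so that $\operatorname{Im}\kappa'>0$ and $|\kappa'|\lesssim1$. By Lemma 1(i), $|\eta(\kappa')-\eta|\lesssim1$. In particular $\operatorname{Im}\eta(\kappa')>0$, which means that $\sum_a\lambda_a^2/|\lambda_a+\kappa'|^2<t$. The Cauchy–Schwarz inequality in (A.3) now gives $|\kappa-\kappa'|\lesssim1/t$.

It follows that $|1/m(\eta)-\kappa|\lesssim1/t$. At the point $1/m(\eta)$, the feasible functions $D$ and $D_A$ differ by at most $2(\log t)^{c_0}$. Applying (A.1) to each of them proves (A.2).

Now let $D_1,D_2$ be feasible. On the upper half-plane, both have arguments in $(-\pi,0]$. Thus $D_1/D_2$ omits $(-\infty,0]$, and
$$
\vartheta=\frac{\sqrt{D_1/D_2}-1}{\sqrt{D_1/D_2}+1}
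$$
is analytic and bounded by 1 on $\mathbb C\setminus(-\infty,0]$. Since $|D_A|$ is of order $t$ on $E$, (A.2) gives $\max_E|\vartheta|\lesssim1/t$. The two-constants theorem (Ransford, 1995) states that $\log|\vartheta(\kappa)|\le\omega_E(\kappa)\max_E\log|\vartheta|$. Consequently,
$$
\big(\overline D/\underline D\big)^{1/2}(\kappa)\le\coth\Big(\big(\tfrac12-o(1)\big)\omega_E(\kappa)\log t\Big)\quad\text{for all }\kappa>0.\tag{A.4}
$$

On $(0,\bar\kappa]$ we have $\underline D\ge\underline D(\bar\kappa)\ge ct$, so $\hat F$ exceeds the left side of (A.4) by a factor of at most $1+C/t$. For large $t$ and $0<y\le\frac12\log t$,
$$
(1+C/t)\coth y\le\coth\big((1-(\log t)^{-1/2})y\big),
$$
as one sees by integrating $(\log\coth y)'=-2/\sinh2y$. Hence (A.4) also holds for $\hat F$ on $(0,\bar\kappa]$. Theorem 2(a) follows from Lemma 2(i).

For Theorem 3, take any sequence of matrices and rescale so that $\kappa_0=1$. The measures $\nu_A/t$ have mass $1-\delta$, so along a subsequence there is a profile $\nu$. If $\operatorname{Re}\kappa>1/2$, then $|x+\kappa|^2\ge x(1+x)$, and so $\Psi(\kappa)\le1-\delta$. Thus (A.4) applies to every compact $E\subset\{\operatorname{Re}\kappa>1/2\}\setminus\mathbb R$.

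The probability of reaching this half-plane before $(-\infty,0]$ is the bounded harmonic function $\frac2\pi\operatorname{Re}\arccos(1-2\kappa)$. On $(0,\frac12]$ it equals $\frac4\pi\arcsin\sqrt\kappa$. The half-plane case of Lemma 2(i) gives the stated bound along the subsequence. Since the sequence was arbitrary, the bound is uniform in $A$. ∎

#### A.1.4 Proof of Theorem 2(b)

Fix $\epsilon>0$ so small that $(1+\epsilon)^2\omega(\bar\kappa)<1-2\epsilon$. We prove the result with $\frac12(1+\epsilon)^2$ in place of $\frac12$, using matrices that satisfy $\max_{[1,2]}|D_A/t-\mathsf D|\le4\epsilon$. Letting $\epsilon\to0$ slowly then gives the theorem.

**Step 1: the domain.** Take $U$, $b$ and $\omega_U$ from Lemma 2(ii). Let $\psi$ map $\{1<|u|<R\}$ conformally onto $U\setminus[-b,0]$, commuting with conjugation and sending $(1,R)$ into the positive axis. By Schwarz reflection, $\psi$ extends to $1/R<|u|<R$ with $\psi(1/u)=\psi(u)$. It maps the unit circle onto $[-b,0]$, and $\psi(1)=\psi'(1)=0<\psi''(1)$. Conformal invariance gives
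$$
\omega_U(\psi(r))=\log r/\log R,\qquad1<r<R.
$$

Next, approximate $\nu$ weakly by a measure $\nu'$ with finite support in $(0,\infty)$. The integrand defining $\Psi$, set to zero at $x=0$, is jointly lower semicontinuous. We can therefore arrange that $\Psi_{\nu'}>1$ on $\overline U$, and that the Stieltjes function of $\nu'$ is within $\epsilon$ of $\mathsf D$ on $[1,2]$. Apply Lemma 4 with $Q=-\overline U$ and $k_0=\lceil4/\epsilon\rceil$, to obtain lists $\Lambda_t$ and maps $\Phi_k$.

**Step 2: two random spectra.** Put $L=\lceil(1+\epsilon)\log t/\log R\rceil$. For $0\le j<2L$, let
$$
u_j=e^{i\pi j/L},\qquad\lambda_j=t^{-2}-\psi(u_j),\qquad\mu_j=\frac{\epsilon t}{L\lambda_j}.
$$
Let $\mu^+$ agree with $\mu$ at even indices and vanish at odd ones, and let $\mu^-=\mu-\mu^+$. For a function $\phi$ with Laurent coefficients $\phi_l$ on the annulus,
$$
\frac1L\sum_{j\text{ even}}\phi(u_j)=\sum_{l\in\mathbb Z}\phi_{lL},\qquad\frac1L\sum_{j\text{ odd}}\phi(u_j)=\sum_{l\in\mathbb Z}(-1)^l\phi_{lL}.\tag{A.5}
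$$

Let the variables $\xi_j$ be independent, with a fixed smooth density supported in $[1,2]$. For $v\in[0,\infty)^{2L}$, form a random list by adding to $\Lambda_t$ exactly $\lfloor v_j+t^\epsilon\xi_j\rfloor$ copies of each $\lambda_j$. Let $\mathcal P(v)$ be the resulting mixture law of $K$, and let $\Lambda^\pm$ be the random lists for $v=\mu^\pm$. These lists have length $O(t^3)$, and
$$
D_{\Lambda^\pm}(\kappa)=D_{\Lambda_t}(\kappa)+\frac{\epsilon t}L\sum_{j\text{ even/odd}}\frac1{\lambda_j+\kappa}+O(Lt^\epsilon).\tag{A.6}
$$
In particular, $D_{\Lambda^\pm}/t$ is within $3\epsilon+o(1)$ of $\mathsf D$ on $[1,2]$.

**Step 3: the spectra are indistinguishable.** The function $(\Phi_k(\lambda)-\Phi_k(0))/\lambda$ is analytic and uniformly bounded near $Q$. Its composition with $t^{-2}-\psi(u)$ therefore has Laurent coefficients $O(R^{-|l|})$. By (A.5), Lemma 4, and $\sum_j\mu_j=O(t^3)$, we have for each $k\le k_0$
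$$
\Big\|\sum_j(\mu_j^+-\mu_j^-)\big(\mathsf P[\Lambda_t\cup\lambda_j^{(k)}]-\mathsf P[\Lambda_t]\big)\Big\|=O(t^{-\epsilon}).\tag{A.7}
$$

Smoothness of the density gives $\|\partial_j^p\mathcal P(v)\|\le C_pt^{-p\epsilon}$. Choose $\alpha_1,\dots,\alpha_{k_0}$ so that $q'(0)=\sum_k\alpha_k(q(k)-q(0))$ for all polynomials $q$ of degree at most $k_0$. By Taylor's theorem,
$$
\partial_j\mathcal P(v)=\sum_{k=1}^{k_0}\alpha_k\big(\mathcal P(v+ke_j)-\mathcal P(v)\big)+O(t^{-4}).
$$
Each difference on the right equals $\mathsf P[\Lambda_t\cup\lambda_j^{(k)}]-\mathsf P[\Lambda_t]$ convolved with a probability measure that depends only on $v$. Integrating along the segment from $\mu^-$ to $\mu^+$ and using (A.7), we obtain
$$
\|\mathcal P(\mu^+)-\mathcal P(\mu^-)\|=O(t^{-\epsilon}).
$$

**Step 4: the spectra are separated.** For $\kappa\in[1/t,\bar\kappa]$, define $r>1$ by $\psi(r)=\kappa+t^{-2}$, and set $y=\frac L2\log r$. Since $\omega_U(\kappa)\sim c\sqrt\kappa$ near zero, the shift by $t^{-2}$ changes $\omega_U$ only by a factor $1+o(1)$. Thus, uniformly in $\kappa$,
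$$
y\le\big(\tfrac12(1+\epsilon)^2+o(1)\big)\omega(\kappa)\log t,\qquad r^{-L}\ge t^{-1+2\epsilon}.
$$

The function $1/(\psi(r)-\psi(u))$ has poles only at $r$ and $1/r$. With $a=1/(r\psi'(r))$, we can write it as
$$
a\,\frac{1-r^{-2}}{(1-u/r)(1-1/(ru))}+\phi(u),
$$
where $\phi$ is analytic on the annulus. Fix $R_1<R$ exceeding all the values of $r$ by a constant. Since $a$ is of order $1/\log r$, the function $\phi$ is uniformly bounded on $|u|=R_1^{\pm1}$. On the unit circle, the displayed fraction has Laurent coefficients $r^{-|l|}$.

By (A.5) and (A.6), any numbers $T^\pm$ within 68 of $D_{\Lambda^\pm}(\kappa)$ therefore satisfy
$$
T^\pm/t=\epsilon a(\coth y)^{\pm1}+a_0+O(R_1^{-L}+Lt^{\epsilon-1}).
$$
Here $a_0=O(1)$ is deterministic and is the same for both signs. The last term is $o(r^{-L})$, while $\coth y-\tanh y\ge4r^{-L}$. Since $a$ is of order $L/y$, it follows that
$$
\frac{T^+}{T^-}-1\ge\frac{1-o(1)}{\sinh^2y\,\big(1+CL^{-1}y\coth y\big)}.
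$$
Convexity gives $\sinh((1+\theta)y)\ge(1+\theta y\coth y)\sinh y$ for $\theta>0$, and $y\coth y\ge1$. Hence
$$
T^+/T^-\ge\coth^2\big((1+o(1))y\big).\tag{A.8}
$$

**Step 5: arbitrary methods.** Pad the lists with zeros to a common length $d=O(t^3)$, and take $n=t^{20}$. Let
$$
A^\pm=n^{-1/2}Z\operatorname{diag}(\Lambda^\pm)^{1/2}V^\top,
$$
where $Z\in\mathbb R^{n\times d}$ is standard Gaussian and $V$ is Haar orthogonal, all independent. With probability $1-o(1)$, we have $\|Z^\top Z/n-I\|_{\rm op}\le t^{-4}$. On that event $|D_{A^\pm}-D_{\Lambda^\pm}|\le1$, so (A.8) applies to $T^\pm=T_{A^\pm}(\kappa)$ by Proposition 1. Let $\mathcal A_t$ consist of the matrices that can arise on that event.

By Gram–Schmidt, we may assume that a method uses orthonormal queries. Given $\Lambda^\pm$, $V$ and the method's internal randomness, the responses are then independent $N(0,V\operatorname{diag}(\Lambda^\pm)V^\top/n)$ vectors, whether or not the queries are adaptive. The response matrix $X$ is invariant under right rotations. Its conditional law given $XX^\top$ is thus the same for both signs, and $nXX^\top$ has law $\mathcal P(\mu^\pm)$.

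By Step 3, no test identifies the sign with average success probability above $\frac12+o(1)$. A forecast with factor below the square root of the right side of (A.8) would identify it. ∎

### A.2 Lemma for the resolvent

The martingale argument below is of the kind used by Bai and Silverstein (2004). We need it uniformly over all spectra.

**Lemma 1.** *Let $\mathcal S_A=\{\eta\in\mathcal S:\bar f(|\eta|)\ge t/(2\log t)\}$.*

*(i) On $\mathcal S_A$, we have $|D_A(1/\bar m)|\lesssim t$ and $|D_A(1/\bar m)-t+\bar f|\lesssim1$.*

*(ii) For large $t$, there is an event $\mathcal G$ of probability at least $1-1/t$ on which $|f-\bar f|\lesssim1$ throughout $\mathcal S_A$, and on which every admissible $\eta$ lies in $\mathcal S_A$.*

*(iii) For $r>0$, we have $t-\bar f(r)\le D_A\big(r/(\bar f(r)+1)\big)$.*

*Proof.* Put $G_a=(K-\lambda_ag_ag_a^\top+\eta I)^{-1}$, $q_a=g_a^\top G_ag_a$ and $q_a'=g_a^\top G_a^2g_a$. The Sherman–Morrison formula gives
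$$
t-f=\sum_a\frac{\lambda_aq_a}{1+\lambda_aq_a},\qquad\Delta_a:=\operatorname{tr}G_a-m=\frac{\lambda_aq_a'}{1+\lambda_aq_a}.
$$
For $\eta=r>0$ we have $\Delta_a\le1/r$, so (iii) follows from Jensen's inequality.

Fix $\eta\in\mathcal S_A$, and rescale $K$ and $\eta$ together so that $|\eta|=t$. The cone inequality gives
$$
1\lesssim|\bar m|\lesssim1,\quad\|G_a\|_{\rm op}\lesssim1/t,\quad|q_a'|\lesssim|q_a|/t,\quad1+\lambda_a|q_a|\lesssim|1+\lambda_aq_a|.
$$
Hence $|\Delta_a|\lesssim1/t$. The same rank-one bound, applied to $t\tilde A^\top\tilde A$, shows that replacing one row of the pilot changes $m$ by $\lesssim1/t$.

Let $p=\lceil10\log t\rceil$. The bounded differences inequality and the moment bounds for Gaussian quadratic forms now yield
$$
|\mathbb Eq_a-\bar m|\lesssim t^{-1},\qquad\|q_a-\bar m\|_{L^p}\lesssim t^{-1/2},\qquad\|q_a'-\operatorname{tr}G_a^2\|_{L^p}\lesssim t^{-3/2}.
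$$

Set $b_a=\lambda_a/(1+\lambda_a\bar m)$ and $N=\sum_a|b_a|$. Then $|b_a|\lesssim1$, and $N\lesssim|D_A(1/\bar m)|\lesssim N$ by the cone inequality. Taking expectations in the identity
$$
\frac{\lambda_aq_a}{1+\lambda_aq_a}=b_a\bar m+\frac{b_a(q_a-\bar m)}{1+\lambda_a\bar m}-\frac{b_a^2(q_a-\bar m)^2}{1+\lambda_aq_a}
$$
and summing gives $|t-\bar f-D_A(1/\bar m)|\lesssim N/t$. Since $|t-\bar f|\lesssim t$, we get $N\lesssim t+N/t$, and hence $N\lesssim t$. This proves (i).

Next, observe that
$$
\Delta_a-b_a\operatorname{tr}G_a^2=b_a\big[q_a'-\operatorname{tr}G_a^2-\Delta_a(q_a-\bar m)\big].
$$
Thus $m$ is within $\lesssim|b_a|t^{-3/2}$ in $L^p$ of a variable that does not depend on $g_a$. Burkholder's inequality, applied to the martingale that reveals the $g_a$ in turn, gives $\|m-\bar m\|_{L^p}\lesssim N^{1/2}t^{-3/2}\lesssim1/t$. So at each fixed $\eta\in\mathcal S_A$, we have $|f-\bar f|\lesssim1$ with probability at least $1-t^{-10}$.

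To make this uniform, note that $f$ and $\bar f$ increase on $(0,\infty)$, and almost surely have the same limits at 0 and at $\infty$. Also, $|f'(\eta)|\lesssim f'(|\eta|)\le t/|\eta|$, and likewise for $\bar f$. Split the range of $|\eta|$ in $\mathcal S_A$ into $O(t)$ intervals, on each of which $\bar f$ increases by at most 1. Use $O(t)$ rays spaced by at most $1/t$, including the positive axis.

Let $\mathcal G$ be the event that the pointwise bound holds at the resulting $O(t^2)$ grid points. On $\mathcal G$, the function $f$ increases by $\lesssim1$ on each interval, so the derivative bounds extend the estimate to all of $\mathcal S_A$. Finally, if the smallest radius $r_0$ in $\mathcal S_A$ is positive, then $f(r_0)<t/\log t$. No $\eta$ of smaller modulus is then admissible. ∎

### A.3 Lemma for the harmonic measure

**Lemma 2.** *Suppose Assumption P holds, and let $\epsilon>0$.*

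*(i) For each $\bar\kappa>0$, there is a compact $E\subset\mathcal V$ with $\omega_E\ge(1-\epsilon)\omega$ on $(0,\bar\kappa]$. The same holds when $\mathcal B$ and $\mathcal V$ are replaced by $\{\operatorname{Re}\kappa<\frac12\}$ and $\{\operatorname{Re}\kappa>\frac12\}\setminus\mathbb R$.*

*(ii) For each $\bar\kappa<\kappa_c$, there are a number $b>0$ and a Jordan domain $U\supset[-b,\bar\kappa]$, symmetric about $\mathbb R$ and with $\overline U\subset\mathcal B$, such that the following holds. The probability $\omega_U$ of leaving $U$ before hitting $[-b,0]$ satisfies $\omega_U\le(1+\epsilon)\omega$ on $(0,\bar\kappa]$.*

*Proof.* The function $\Psi$ is lower semicontinuous, symmetric about $\mathbb R$, and strictly decreasing in $|\operatorname{Im}\kappa|$. Hence $\mathcal B$ is a union of vertical segments over a real interval. In particular, it is simply connected.

At most one boundary point of $\mathcal B$ lies in $(-\infty,0]$, and Brownian motion almost surely avoids it. Every other boundary point is the tip of a vertical half-line in $\mathcal V$, which Brownian motion started there hits immediately. It follows that $\omega$ is continuous on $(0,\infty)$, and that $\omega_{E_l}\uparrow\omega$ for compact sets $E_l\uparrow\mathcal V$. The half-plane case is identical.

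For (ii), let $\varphi$ be the Riemann map from the unit disc onto $\mathcal B$ with $\varphi(0)=0<\varphi'(0)$. Take $U_l=\varphi(\{|z|<1-1/l\})$ and $-b_l=\varphi(-1+2/l)$. Then $\omega_{U_l}\downarrow\omega$.

In both cases, Dini's theorem gives uniform convergence on compact subsets of $(0,\bar\kappa]$. Near zero, substitute $\kappa=z^2$. The functions become harmonic on a half-disc and vanish on its diameter, so they extend by odd reflection and converge together with their derivatives. The limit has a positive normal derivative at 0 by Hopf's lemma. This shows that $\omega(\kappa)\sim c_\nu\sqrt\kappa$, and that the ratios converge uniformly near zero. ∎

### A.4 Lemmas for the law of the pilot

Fix $0<x_1<\dots<x_s$ and $h_1,\dots,h_s>0$, and let $\nu'=\sum_ih_i\frac{x_i}{1+x_i}\delta_{x_i}$. Then
$$
\Psi_{\nu'}(-\lambda)=\sum_i\frac{h_ix_i^2}{|\lambda-x_i|^2}.
$$
Let the list $\Lambda^0$ contain $n_i=\lfloor h_it\rfloor$ copies of each $x_i$. For a fixed $k$ and $z\in[0,\infty)^s$, form $\Lambda(z)$ by replacing $k$ copies of each $x_i$ with $k$ copies of $z_i$. Define polynomials $c_i=c_i(z)$ and a quadratic form $\mathcal Q$ by
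$$
\prod_i\frac{y-z_i}{y-x_i}=1-\sum_i\frac{x_ic_i}{y-x_i},\qquad\mathcal Q(c)=\sum_i\frac{|c_i|^2}{h_i}.\tag{A.9}
$$

The next proof uses a truncated likelihood expansion, as in the low-degree method (Kunisky et al., 2019), but with complex covariance perturbations.

**Lemma 3.** *There are polynomials $\Xi_t(z)$ on $\mathbb C^s$, with values in complex measures, that are bounded uniformly in large $t$ on compact subsets of $\mathcal E=\{z:\mathcal Q(c(z))<1\}$. They satisfy $\Xi_t(z)\equiv\mathsf P[\Lambda(z)]$ uniformly over those $z\in[0,\infty)^s$ for which one of the following holds:*

*(a) $\mathcal Q(c)\le1/4$ and $(\sum_i|c_i|)^2\le2^{-k-2}$;*

*(b) $h:=\sum_ih_i>1$ and $|c_i|\le h_i/h$ for all $i$.*

*Proof.* Let $\Sigma=\operatorname{diag}(\Lambda^0)$, and write $K=Z\Sigma Z^\top$ with $Z$ standard Gaussian. Consider the likelihood ratio for $Z$ having independent $N(0,I+B)$ rows. Let $\mathcal H_j(B)$ be the term of degree $j$ in its Taylor expansion at $B=0$. Gaussian integration gives
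$$
\mathbb E\,\mathcal H_j(B)\mathcal H_{j'}(B')=1_{j=j'}\,[\zeta^j]\det(I-\zeta BB')^{-t/2},
$$
$$
\mathbb E\,\mathcal H_j(B)e^{-\operatorname{tr}(\Theta K)/2}=[\zeta^j]\prod_{l=1}^t\det\big(I+\theta_l\Sigma(I+\zeta B)\big)^{-1/2}.
$$
Here $[\zeta^j]$ extracts a coefficient, and $\Theta\succeq0$ has eigenvalues $\theta_l$. These identities are polynomial in $B$ and $B'$, so they hold for complex symmetric matrices.

Let $V_i\in\mathbb R^{n_i\times k}$ be independent uniform orthonormal frames. Stack the blocks $\sqrt{c_i}\,V_i$ into a matrix $W$, and define $\mathcal L_j(c)=\mathbb E_V\mathcal H_j(WW^\top)$. This is even in each $\sqrt{c_i}$, so it is a polynomial in $c$. Let $\Xi_t(z)$ be the image under $Z\mapsto K$ of the Gaussian measure weighted by $\sum_{j\le\sqrt t}\mathcal L_j(c(z))$.

We first identify the full series. We have
$$
\det\big(I+\theta\Sigma(I+\zeta WW^\top)\big)=\det(I+\theta\Sigma)\Big(1+\zeta\sum_i\frac{\theta x_ic_i}{1+\theta x_i}\Big)^k.
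$$
At $\zeta=1$, this equals $\prod_{\lambda\in\Lambda(z)}(1+\theta\lambda)$, by (A.9) with $y=-1/\theta$. Suppose that $\sum_j\mathcal L_j(c)$ converges in $L^2$. Its image then has the same Laplace transform as $\mathsf P[\Lambda(z)]$ for all small $\Theta\succeq0$, so the two measures are equal.

The $\mathcal L_j$ are orthogonal, so it remains to bound
$$
a_j:=\mathbb E|\mathcal L_j(c)|^2=\mathbb E\,[\zeta^j]\det(I_k-\zeta MM^\top)^{-t/2},\qquad M=\sum_i|c_i|\,O_i .
$$
Here the $O_i$ are independent, and $O_i$ is distributed as the top $k\times k$ block of $V_i$. If $MM^\top$ has eigenvalues $y_1,\dots,y_k$, the coefficient equals
$$
\sum_{j_1+\dots+j_k=j}\ \prod_l\frac{(t/2)_{j_l}}{j_l!}\,y_l^{j_l},\tag{A.10}
$$
where $(\cdot)_j$ is the rising factorial. This is at most $(t/2+j)^j\|M\|_F^{2j}/j!$.

Realize $V_i$ as the polar factor of a standard Gaussian matrix $Y_i$. Then $\mathbb E[Y_i\mid V_i]=\gamma_iV_i$ with $\gamma_i^2/n_i\to1$. By Jensen's inequality,
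$$
\mathbb E\|M\|_F^{2j}\le\Big(2\sum_i|c_i|^2/\gamma_i^2\Big)^j(k^2/2)_j.
$$
Therefore
$$
a_j\le(j+1)^{k^2}\Big((1+o(1))(1+2j/t)\,\mathcal Q(c)\Big)^j,\tag{A.11}
$$
which proves the boundedness of $\Xi_t$. We finish by showing that $\sum_{j>\sqrt t}a_j$ is negligible in each case.

In case (a), the bound (A.11) decays geometrically for $j\le t$. For $j>t$, we use $\|M\|_{\rm op}\le\sum_i|c_i|$ to get
$$
a_j\le\frac{(kt/2)_j}{j!}\,2^{-(k+2)j}\le2^{kt/2+j}\,2^{-(k+2)j}\le2^{-j}.
$$

In case (b), fix $h'\in(1,h)$ and put $t'=h't$. Comparing (A.10) term by term at $t$ and $t'$ gives
$$
a_j\le r_j\,\mathbb E\det(I-MM^\top)^{-t'/2},\qquad r_j=(t/2)_j/(t'/2)_j.
$$
The function $-\log\det(I-MM^\top)$ is convex and nonnegative on contractions, and it vanishes at 0. So the expectation is at most $\prod_i\mathbb E\det(I-O_iO_i^\top)^{-t'h_i/(2h)}$.

The density of $O_i$ is proportional to $\det(I-OO^\top)^{(n_i-2k-1)/2}$ (Eaton, 1989). By Laplace's method, each factor tends to $(1-h'/h)^{-k^2/2}$. Finally, $r_j\le(3/(2+h'))^j$ for $j\le t$, and telescoping gives
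$$
\sum_{j\ge J}r_j=r_J\,\frac{t'+2J-2}{t'-t-2}.
$$
Taking $J=\lfloor\sqrt t\rfloor+1$ completes the proof. ∎

Outside cases (a) and (b), the full series may diverge. We extend the identity by means of the following fact. It follows from the two-constants theorem, applied one variable at a time along a chain of polydiscs.

**Fact 1.** *Consider a sequence of analytic functions on a connected open set $\Omega\subset\mathbb C^s$, with values in Banach spaces and locally uniformly bounded. If it is uniformly negligible on a nonempty open subset of $\Omega\cap\mathbb R^s$, then it is uniformly negligible on each compact subset of $\Omega$.*

**Lemma 4.** *Let $Q\subset\mathbb C$ be a compact connected set containing 0, on which $\Psi_{\nu'}(-\lambda)>1$. For all $k_0$ and $\epsilon>0$, there are a neighborhood $\Omega$ of $Q$ and lists $\Lambda_t$, obtained by adding at most $\epsilon t$ entries to $\Lambda^0$, with the following property. For each $k\le k_0$, there is an analytic map $\Phi_k$ from $\Omega$ to complex measures, bounded uniformly in large $t$, such that*
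$$
\Phi_k(\lambda)\equiv\mathsf P[\Lambda_t\cup\lambda^{(k)}]\quad\text{uniformly for }\lambda\in\Omega\cap[0,\infty).
$$

*Proof.* **Step 1: a covering by discs.** For a probability vector $w\in\mathbb R^s$, let $y(w)$ list in order the $s-1$ roots of $\sum_iw_i\prod_{l\ne i}(y-x_l)$. By interlacing, these roots lie in $[x_1,x_s]$, and they depend continuously on $w$. For $z=(\lambda,y(w))$, the product in (A.9) equals $(y-\lambda)\sum_iw_i/(y-x_i)$. Hence
$$
c_i=w_i(\lambda/x_i-1).
$$
Thus $\lambda$ can vary while the other $s-1$ new eigenvalues stay fixed.

The set $\mathbb D_w=\{\lambda:\mathcal Q(c)<1\}$ is either empty or an open disc centered in $[x_1,x_s]$. By the Cauchy–Schwarz inequality and its equality case, $\min_w\mathcal Q(c)=1/\Psi_{\nu'}(-\lambda)$. Consequently,
$$
\bigcup_w\mathbb D_w=\{\lambda:\Psi_{\nu'}(-\lambda)>1\}.\tag{A.12}
$$

Choose a finite set $\mathcal W$ of vectors whose discs cover $Q$ and each meet $Q$. Include the vector $w^0=(h_i/h)_i$. Since $h=\Psi_{\nu'}(0)>1$, its disc contains $[0,x_1]$, and case (b) of Lemma 3 holds on that interval.

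**Step 2: local analyticity.** Fix an open interval $I$ with compact closure in $(0,\infty)$, containing $[x_1,x_s]$ and every real point of (A.12) to the right of $x_1$. Apply Lemma 3(a) to a single block of $\lfloor\delta t\rfloor$ copies of a number $x$, with $\delta$ small. It shows that the law of this block together with $z^{(k)}$ agrees, up to negligible error, with a bounded analytic function on the disc $|z/x-1|<\sqrt\delta/2$.

Cover $I$ by $O(\delta^{-1/2})$ such discs, and let the list $\Gamma$ contain $s$ copies of each corresponding block. Then $\Gamma$ has $O(\sqrt\delta\,t)$ entries, which is at most $\epsilon t/2$ for small $\delta$. Assign a separate block to each coordinate of $z$ and convolve. This shows that near every point of $I^s$, the law $\mathsf P[\Gamma\cup\Lambda(z)]$ agrees up to negligible error with a bounded analytic function on a polydisc that does not depend on $t$.

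**Step 3: continuation.** Consider the set of points of $\mathcal E\cap I^s$ that have a real neighborhood on which
$$
\mathsf P[\Gamma]*\Xi_t(z)\equiv\mathsf P[\Gamma\cup\Lambda(z)].\tag{A.13}
$$
This set is open. It is relatively closed by Step 2 and Fact 1, and it contains $(x_1,\dots,x_s)$ by Lemma 3(a).

The component of (A.12) containing $Q$ meets $\mathbb R$ in an interval $I'$, which contains $x_1$ and the real diameters of the chosen discs. The set
$$
\{(\lambda,w):\lambda\in I\cap I',\ \lambda\in\mathbb D_w\}
$$
is relatively open and has nonempty convex fibers over an interval, so it is connected. It contains $(x_1,e_1)$, which corresponds to $z=(x_1,\dots,x_s)$. Hence (A.13) holds at $z=(\lambda,y(w))$ for every $w\in\mathcal W$, locally uniformly in $\lambda\in\mathbb D_w\cap I$.

**Step 4: gluing.** Let $\Lambda_t$ consist of $\Lambda^0$, $\Gamma$, and $k_0$ copies of $y(w)$ for each $w\in\mathcal W$. Convolve the left side of (A.13) with the law of the unused entries of $\Lambda_t$. This gives analytic maps $\Phi_{k,w}$ on $\mathbb D_w$, locally bounded uniformly in $t$, such that
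$$
\Phi_{k,w}(\lambda)\equiv\mathsf P[\Lambda_t\cup\lambda^{(k)}]
$$
locally uniformly on $\mathbb D_w\cap I$. For $w^0$, the relation also holds uniformly on $[0,x_1]$, by Lemma 3(b).

If two of the discs meet, then they share a real point between their centers, and that point lies in $I$. By Fact 1, the two maps differ negligibly on compact subsets of the overlap.

Take smooth functions $\chi_w\ge0$, compactly supported in $\mathbb D_w$, that sum to 1 on a bounded neighborhood $\Omega$ of $Q$. The map $\tilde\Phi=\sum_w\chi_w\Phi_{k,w}$ is bounded and has the required values on $\Omega\cap[0,\infty)$. Since $\sum_w\bar\partial\chi_w=0$ on $\Omega$, the derivative $\bar\partial\tilde\Phi$ is negligible there. Subtracting its Cauchy transform over $\Omega$ changes $\tilde\Phi$ negligibly and produces the analytic map $\Phi_k$. ∎

### A.5 Proof of Proposition 1

Write $e=e_A$ and $D=D_A$, and let a subscript $-a$ indicate that $\lambda_a$ has been deleted. Suppose that $3\le T<\operatorname{rank}A$. Let $\Pi$ be the projector onto the row space of a sketch of size $T$, written in the basis $(v_a)$. With $g_a\in\mathbb R^T$, we have
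$$
1-\Pi_{aa}=\frac{Y_a}{Y_a+\lambda_a},\qquad Y_a=\frac1{g_a^\top K_{-a}^{-1}g_a}.
$$
By rotation invariance, $Y_a$ is distributed as the product of the independent variables $\|g_a\|^{-2}$ and $1/(K_{-a}^{-1})_{TT}$. The second is the squared distance from one unnormalized row of the sketch to the span of the others, with coordinate $a$ deleted. Its mean is $e_{-a}(T-1)\le e(T-1)$. Jensen's inequality gives
$$
\mathbb E(1-\Pi_{aa})\le\frac{y_a}{y_a+\lambda_a},\qquad y_a=\frac{e_{-a}(T-1)}{T-2}.\tag{A.14}
$$

**Lower bound.** Summing (A.14) and using $\operatorname{tr}\Pi=T$ gives $D\big(e(T-1)/(T-2)\big)\le T$. This also holds trivially if $\operatorname{rank}A\le T$. Now put $T=\max(T_A(\kappa),2)$, so that $e(T)\le\kappa T$. Then
$$
T+1\ge D\Big(\frac{\kappa T}{T-1}\Big)\ge\frac{T-1}T\,D(\kappa).
$$
Hence $D(\kappa)\le T+4\le T_A(\kappa)+5$.

**Upper bound.** We prove by induction on $T$, for all matrices at once, that
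$$
D(\kappa)\le T-65.5\quad\Longrightarrow\quad e(T)\le(T-1)\kappa .
$$
This is vacuous for $T\le65$, and trivial if $\operatorname{rank}A\le T$. Otherwise, decrease $\kappa$ until the hypothesis is an equality, and rescale so that $\kappa=1$.

Put $p_a=\lambda_a/(1+\lambda_a)$ and $N=\sum_ap_a(1-p_a)$. A sum of independent Bernoulli($p_a$) variables has a half-integer mean, so its variance $N$ is at least $1/4$. By (A.14), $e(T)\le\sum_a\lambda_ay_a/(\lambda_a+y_a)$. Set $\kappa_a=1+4(1-p_a)/N$, and consider two cases.

If $\kappa_a\le2$, then
$$
D(1)-D(\kappa_a)\ge\frac{(\kappa_a-1)N}2=2(1-p_a)\ge\frac{\kappa_a}{\lambda_a+\kappa_a}.
$$
Thus $D_{-a}(\kappa_a)\le D(1)-1$, and the induction hypothesis gives $y_a\le\kappa_a$. By concavity, the $a$th term is at most $p_a+p_a^2(\kappa_a-1)\le p_a+4p_a(1-p_a)/N$.

If $\kappa_a>2$, then $1-p_a>N/4$. The $a$th term is then at most
$$
\lambda_a=p_a+\frac{p_a^2}{1-p_a}\le p_a+\frac{16\,p_a(1-p_a)}{N^2}\le p_a+\frac{64\,p_a(1-p_a)}N.
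$$

Summing over $a$ gives $e(T)\le D(1)+64\le T-1$, which closes the induction. Therefore $T_A(\kappa)\le\lceil D(\kappa)+65.5\rceil\le D(\kappa)+67$. ∎
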